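# The Optimal Slack Exponent for Support Vector Data Description under Perturbed Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_p$ slack norm support vector data description ($\ell_p$-SVDD) leaves the exponent $p$ to cross-validation. We show that worst-case stability singles out an exponent, which depends on how perturbations of the training data are measured. We fix a Gaussian kernel and small $\nu,\varepsilon>0$. We consider all deterministic rules whose hyper-sphere rejects at most a fraction $\nu$ of the training objects and has squared radius at most $\varepsilon$ above that of the smallest enclosing one. The training inputs are displaced by $\delta$ in $s$-th mean, $1\le s<\infty$. For every $\delta$, we determine the least possible worst-case change of the decision function, up to factors depending only on $s$. The lower bound assumes at least $1/(\nu\varepsilon)$ objects and input dimension at least $2$, or at least $1/\varepsilon$ when $s<2$. A box-constrained $\ell_p$-SVDD with $p=\max\{2,1+s/2\}$ attains it for all $\delta$ at once.

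Without the box constraint, and with the trade-off parameter fixed in advance, each Hölder order in $[1/2,1]$ has exactly one exponent whose Hölder constant is of optimal order in $\nu$ and $\varepsilon$ among all such rules. Every $p\ge1$ is this unique exponent for some $s$ and some order, already for inputs in the plane.

## 1. Introduction

A one-class classifier learns a description of normal objects and rejects whatever falls outside it. The support vector data description (SVDD) [2] uses a hyper-sphere in a kernel feature space. It balances the squared radius against the sum of the slacks of the objects left outside. Arashloo [1] replaced this sum by the sum of the $p$-th powers of the slacks, and reported better results when $p$ is tuned on a validation set.

Those results raise three questions. Is a non-linear slack penalty provably better than the linear one at some task? Are exponents other than $1$ and $2$ ever needed? Could an entirely different algorithm do better still? The generalisation bound in [1] varies with $p$, but an upper bound alone cannot answer these questions.

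This study answers all three for the task of learning from perturbed training data. Training inputs may be noisy, quantised or altered by an attacker. Such changes are naturally measured by the $s$-th mean of the displacements. A small $s$ allows a few objects to move far, while a large $s$ forces all displacements to be small. We ask how little the decision function can change, given that the description must remain accurate.

We find that the $\ell_p$ family cannot be improved upon by more than a constant factor, and that the right exponent depends on $s$. The best Lipschitz constant, for example, is obtained at

$$p=\max\{2,\;1+s/2\}$$

and at no other exponent.

### 1.1. Contributions

All results concern a Gaussian kernel of fixed width, training sets without labelled negatives, and worst-case changes of the decision function.

- We bound the modulus of continuity of $\ell_p$-SVDD for all finite $p,s\ge1$. The bound is sharp for large even sample sizes and a large trade-off parameter, except possibly at very small perturbations for some exponents (Theorem 1).
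- We determine the optimal modulus among all accurate hyper-sphere rules, for small tolerances and sufficient sample size and dimension. One convex programme attains it at every perturbation size (Theorem 2).
- Under the same conditions, we identify the optimal exponent for each Hölder order. Any other exponent, with any trade-off parameter fixed in advance, loses a polynomial or an infinite factor (Theorem 3).

### 1.2. Organisation

Section 2 reviews related work. Section 3 defines accuracy, sensitivity and the algorithms. Section 4 states the main theorems, develops the auxiliary results and gives the proofs. Section 5 concludes.

## 2. Prior work

The linear slack penalty is due to Tax and Duin [2], and squared slacks appear in [3, 4]. Vapnik and Izmailov [5] examine $\ell_2$ and $\ell_\infty$ penalties for two-class machines. The general exponent was introduced for SVDD in [1] and later combined with deep features [6]. The certificate in [7] concerns a deployed SVDD detector, whereas our perturbations act before training. Attacks on training data are studied for support vector machines in [8] and for online centroid detectors in [9].

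A second group of studies bounds the sensitivity of a given kernel method. The perturbation may be the replacement of an observation [10], a change in total variation [11], or, for kernel regression, a change in the first Wasserstein distance [12]. Hölder stability of order $1/2$ under quadratic growth is classical in optimisation [13]. The case $p=1$ of our upper bound is an instance of that principle.

The closest work optimises stability subject to accuracy. Bereg et al. [14] show that the centre of the smallest circle enclosing moving points may have unbounded velocity. They quantify the trade-off between velocity and approximation in the plane, and Durocher and Kirkpatrick [15] propose a stable approximate centre. In those studies every point must be covered and motion is measured by the largest displacement. Epasto et al. [16] obtain optimal trade-offs between approximation and smoothness for soft-max functions. Chakraborty et al. [17] study stability-constrained statistical estimation. To our knowledge, no earlier work determines the optimal sensitivity of soft-margin descriptions or relates it to the slack exponent.

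We use three known ideas. The threshold in Section 3.3 is based on the fact that conditional value-at-risk dominates the corresponding quantile [18]. The upper bound begins with the usual comparison of two sets of optimality conditions [13]. The lower bound for arbitrary rules ends with Assouad's averaging over a hypercube [19].

## 3. Methodology

This section first defines the class of competing rules and then the members of it that we analyse.

### 3.1. Preliminaries

Let $\kappa(x,z)=\exp(-|x-z|^2/2)$ on $\mathbb R^d$, with feature map $\phi$ into a Hilbert space $\mathcal H$. Other fixed widths follow by rescaling. We have $\|\phi(x)\|=1$ and $\|\phi(x)-\phi(z)\|\le|x-z|$.

A training set is a list $X=(x_1,\dots,x_n)$, with repetitions allowed. We write $\phi_i=\phi(x_i)$, and $\hat{\mathbb E}$ for the average over $i$. Let $R_X$ be the radius of the smallest ball containing all $\phi_i$.

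A *rule* assigns to each training set a centre $\mathcal O\in\mathcal H$ and a threshold $\rho$. It rejects $z$ when

$$f_X(z)=\|\phi(z)-\mathcal O\|^2-\rho>0.$$

The rule is *$(\nu,\varepsilon)$-accurate* if, for every $X$, it rejects at most $\nu n$ training objects and $\rho\le R_X^2+\varepsilon$. No computational restriction is imposed.

For $1\le s<\infty$, put $\Delta_s(X,X')=(\hat{\mathbb E}|x_i-x_i'|^s)^{1/s}$. Its minimum over orderings is the Wasserstein distance of order $s$ between the two empirical distributions. The modulus of a rule and its Hölder constant of order $\gamma$ are

$$\omega_n(\delta)=\sup_{\Delta_s(X,X')\le\delta}\ \sup_{z\in\mathbb R^d}|f_X(z)-f_{X'}(z)|,\qquad L_\gamma=\sup_n\sup_{\delta>0}\frac{\omega_n(\delta)}{\delta^\gamma}. \tag{1}$$

In particular, no perturbation of size $\delta$ can change the decision at a point with $|f_X(z)|>\omega_n(\delta)$.

Cutting the segment from $X$ to $X'$ into $j$ equal parts gives $\omega_n(j\delta)\le j\omega_n(\delta)$. Hence

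$$\omega_n(\delta)\ge\tfrac12\min\{1,\delta/\delta'\}\,\omega_n(\delta')\qquad(\delta,\delta'>0). \tag{2}$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on the exponents involved, such as $p$, $s$ and $\gamma$.

### 3.2. $\ell_p$-SVDD and a box-constrained variant

Let $\Psi$ be a finite convex function that vanishes on $(-\infty,0]$ and whose slope eventually exceeds $1$. Consider

$$J(X)=\min_{\mathcal O\in\mathcal H,\;T\in\mathbb R}\ T+\hat{\mathbb E}\,\Psi(u_i),\qquad u_i=\|\phi_i-\mathcal O\|^2-T. \tag{3}$$

The $\ell_p$-SVDD corresponds to $\Psi(u)=Cu_+^p/p$, where $C>0$, and $C>1$ if $p=1$. The parameter $c$ of [1] equals $C/(pn)$. The variable $T$ stands for the squared radius. Leaving it unconstrained gives exactly the dual problem derived in [1]. Throughout, $r=p-1$.

Substituting $T=\|\mathcal O\|^2+\sigma$ gives $u_i=1-2\langle\phi_i,\mathcal O\rangle-\sigma$. The problem is then convex, and strictly convex in $\mathcal O$. By Jensen's inequality it is coercive, so it has a minimiser, and the centre is unique. A point is optimal if and only if there are multipliers $w_i\ge0$ with

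$$w_i\in\partial\Psi(u_i),\qquad \hat{\mathbb E}\,w_i=1,\qquad \mathcal O=\hat{\mathbb E}\,w_i\phi_i. \tag{4}$$

In particular $\|\mathcal O\|\le1$.

For $\nu\le1/2$ and $\varepsilon\le1$, we call $\ell_p$-SVDD *calibrated* when

$$C=\frac1{\nu\varepsilon^{p-1}}. \tag{5}$$

For $p>1$, the *box-constrained* $\ell_p$-SVDD uses the same $C$ and the penalty with derivative $\Psi'(u)=\min\{Cu_+^r,1/\nu\}$. With $q=p/(p-1)$, $\alpha_i=w_i/n$ and kernel matrix $\mathbf K$, its dual is

$$\min_{\boldsymbol\alpha}\ \boldsymbol\alpha^\top\mathbf K\boldsymbol\alpha+\frac1q\Big(\frac nC\Big)^{1/r}\|\boldsymbol\alpha\|_q^q\qquad\text{s.t. }\ \sum_i\alpha_i=1,\quad 0\le\alpha_i\le\frac1{\nu n}.$$

This is the dual of [1] with the box constraint of [2] added.

### 3.3. Decision strategy

For both algorithms we use the threshold $\rho=J(X)+\varepsilon$.

With this threshold, the calibrated and the box-constrained methods are $(\nu,\varepsilon)$-accurate. The smallest enclosing ball has no slack, so $J\le R_X^2$. Next, let $a=J-T=\hat{\mathbb E}\Psi(u_i)$. A rejected object has $u_i>a+\varepsilon$. Both penalties have slope at least $1/\nu$ beyond $\varepsilon$, so such an object has $\Psi(u_i)>a/\nu$. At most $\nu n$ objects can satisfy this.

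## 4. Sensitivity bounds

### 4.1. Main results

Put $\bar p=\max\{2,1+s/2\}$ and

$$\gamma(p,s)=\begin{cases}\dfrac{s}{2(s+1-p)}&\text{if }1\le p\le\min\{s,1+s/2\},\\[2mm] \dfrac{s}{s+2-p}&\text{if }s\le p\le2,\\[2mm] 1&\text{if }p\ge\bar p.\end{cases}$$

The formulas agree where their ranges meet. As $p$ runs from $1$ to $\bar p$, the order $\gamma(p,s)$ increases strictly from $1/2$ to $1$.

**Theorem 1.** *Let $p,s\in[1,\infty)$ and $\gamma=\gamma(p,s)$.*

*(a) For $C\ge2$ and all $n$, $d$ and $\delta$, the $\ell_p$-SVDD satisfies*

$$\omega_n(\delta)\lesssim\min\{1,(C^{1/s}\delta)^\gamma\}.$$

*(b) Let $d\ge2$ and $\delta>0$, and let $C_0$ be sufficiently large in terms of $p$ and $s$. If $1<p<\min\{s,1+s/2\}$, assume also $\delta\ge C_0^{-1/r}$. For all sufficiently large even $n$, every rule that uses the $\ell_p$-SVDD centre with a fixed $C\ge C_0$, whatever its threshold, satisfies*

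$$\omega_n(\delta)\gtrsim\min\{1,(C_0^{1/s}\delta)^\gamma\}.$$

Next, we compare with all accurate rules. Write $\eta=\nu^{-1/s}\delta$ and define

$$\Omega(\delta)=\begin{cases}\min\{1,\ \eta^{1/2},\ \varepsilon^{-1/2}\eta\}&\text{if }s\ge2,\\ \min\{1,\ \eta^{1/2},\ \varepsilon^{(1-s)/2}\eta^{s/2},\ \varepsilon^{-1/s}\eta\}&\text{if }1\le s<2.\end{cases}$$

In the next two theorems, $0<\nu,\varepsilon\le c_0$ for a sufficiently small absolute constant $c_0$.

**Theorem 2.** *Let $s\in[1,\infty)$.*

*(a) Let $n\ge1/(\nu\varepsilon)$, $d\ge2$ and $\delta>0$. If $s<2$ and $\eta<\varepsilon$, assume $d\ge1/\varepsilon$. Then every $(\nu,\varepsilon)$-accurate rule has $\omega_n(\delta)\gtrsim\Omega(\delta)$.*

*(b) The box-constrained $\ell_{\bar p}$-SVDD has $\omega_n(\delta)\lesssim\Omega(\delta)$ for all $n$, $d$ and $\delta$. For each single $\delta$, so does the calibrated $\ell_p$-SVDD for some $p\in\{1,s,\bar p\}$.*

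**Theorem 3.** *Let $s\in[1,\infty)$, $\gamma\in[1/2,1]$ and $d\ge2$. If $2\gamma>s$, assume $d\ge1/\varepsilon$. Define*

$$p^*=\begin{cases}1+s-s/(2\gamma)&\text{if }2\gamma\le s,\\ 2+s-s/\gamma&\text{if }2\gamma>s,\end{cases}\qquad L^*=(\nu\varepsilon^{p^*-1})^{-\gamma/s}.$$

*(a) Every $(\nu,\varepsilon)$-accurate rule has $L_\gamma\gtrsim L^*$. The calibrated $\ell_{p^*}$-SVDD has $L_\gamma\lesssim L^*$.*

*(b) Let $p\ne p^*$, and let $\nu$ be sufficiently small in terms of $p$ and $s$. Consider a $(\nu,\varepsilon)$-accurate rule that uses the $\ell_p$-SVDD centre, where $C$ may depend on $n,\nu,\varepsilon$ but not on the inputs. Its threshold is arbitrary.*

- *If $p>p^*$, then $L_\gamma\gtrsim\varepsilon^{-\gamma(p-p^*)/s}L^*$.*
- *If $p<p^*$ and $1<p<s$, then $L_\gamma\gtrsim\nu^{-(\gamma-1/2)/(p-1)}\varepsilon^{1/2-\gamma}$. This power of $1/\nu$ is strictly larger than the one in $L^*$.*
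- *If $p<p^*$, and $p=1$ or $p\ge s$, then $L_\gamma=\infty$.*

Every exponent occurs as $p^*$. For $p\le2$ take $s=p$ and $\gamma=p/2$. For $p\ge2$ take $s=2(p-1)$ and $\gamma=1$. In both cases $2\gamma\le s$, so $d=2$ suffices.

We first establish four auxiliary theorems and then give the proofs in Section 4.5.

### 4.2. A perturbation inequality

**Theorem 4.** *Let $\Delta_s(X,X')\le\delta$. Let $(u_i,w_i)$ and $(u_i',w_i')$ satisfy (4) for $X$ and $X'$, and put $\bar w_i=\max\{w_i,w_i'\}$. Suppose that $\bar w_i\lesssim\Gamma$ for all $i$, and that one of the following holds for all $i$.*

*(I) $|w_i-w_i'|\lesssim\Gamma^{\theta/s}\,\bar w_i^{1-\theta/s}\,|u_i-u_i'|^{\theta-1}$, where $1\le\theta\le\min\{s,2\}$ and zeroth powers equal one. In this case put $\gamma=\theta/2$.*

*(II) $|w_i-w_i'|\lesssim\Gamma|u_i-u_i'|^\beta$, where $s-1<\beta\le1$. In this case put $\gamma=s/(1+s-\beta)$.*

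*Then $\|f_X-f_{X'}\|_\infty\lesssim\min\{1,(\Gamma^{1/s}\delta)^\gamma\}$.*

**Proof.** We drop the index $i$ inside averages. Put

$$h=\phi-\phi',\qquad D=\|\mathcal O-\mathcal O'\|,\qquad \mu=\max\{\hat{\mathbb E}\,w\|h\|,\ \hat{\mathbb E}\,w'\|h\|\}.$$

*The threshold.* Let $\Psi^*$ be the convex conjugate of $\Psi$. By (4), the centre $\mathcal O$ minimises $\hat{\mathbb E}\,w\|\phi-\cdot\|^2$. Together with the Fenchel–Young inequality and its equality case, this gives

$$J=\hat{\mathbb E}\big[w\|\phi-\mathcal O\|^2-\Psi^*(w)\big]\le\hat{\mathbb E}\big[w\|\phi-\mathcal O'\|^2-\Psi^*(w)\big],$$

$$J'\ge\hat{\mathbb E}\big[w\|\phi'-\mathcal O'\|^2-\Psi^*(w)\big].$$

Thus $J-J'\le-2\langle\hat{\mathbb E}\,wh,\mathcal O'\rangle\le2\mu$. By symmetry,

$$\|f_X-f_{X'}\|_\infty\le4D+2\mu\le12.$$

We may therefore assume $\Gamma^{1/s}\delta\le1$. By Jensen's inequality, $\hat{\mathbb E}\,w\|h\|\le(\hat{\mathbb E}\,w\|h\|^s)^{1/s}$, and likewise for $w'$. Hence $\mu\lesssim\Gamma^{1/s}\delta\le(\Gamma^{1/s}\delta)^\gamma$. It remains to bound $D$, which we may assume positive.

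*The centre.* Define

$$g=-2\langle h,\mathcal O'\rangle,\qquad a=2\langle\phi,\mathcal O-\mathcal O'\rangle+\sigma-\sigma',\qquad Q=\hat{\mathbb E}(w-w')a.$$

Then $g=a+(u-u')$ and $\hat{\mathbb E}|g|^s\le(2\delta)^s$. Since $\hat{\mathbb E}(w-w')=0$,

$$Q=2\,\hat{\mathbb E}(w-w')\langle\phi,\mathcal O-\mathcal O'\rangle=2D^2-2\langle\hat{\mathbb E}\,w'h,\mathcal O-\mathcal O'\rangle\ge D^2-\mu^2. \tag{6}$$

Convexity of $\Psi$ gives $(w-w')(u-u')\ge0$. Consequently,

$$(w-w')a>0\quad\Longrightarrow\quad|g|=|a|+|u-u'|. \tag{7}$$

Under (I), we keep only the positive terms of $Q$ and use (7) and Hölder's inequality. Since $\hat{\mathbb E}\bar w\le2$,

$$Q\lesssim\Gamma^{\theta/s}\,\hat{\mathbb E}\big[\bar w^{1-\theta/s}|g|^\theta\big]\lesssim(\Gamma^{1/s}\delta)^\theta.$$

The claim follows from (6).

Under (II), we have $0\le s-\beta<1$, and we show that

$$Q\lesssim\Gamma\delta^sD^{1+\beta-s}. \tag{8}$$

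If $|\sigma-\sigma'|\le3D$, then $|a|\le5D$ for every object. By (7), each positive term of $Q$ is at most a constant times

$$\Gamma|g|^\beta\min\{|g|,5D\}\le\Gamma|g|^s(5D)^{1+\beta-s},$$

which gives (8).

If $\sigma-\sigma'>3D$, then $a\ge D$ for every object. Whenever $w>w'$, relation (7) gives $|g|\ge\max\{D,|u-u'|\}$. Hence $(w-w')_+\lesssim\Gamma|g|^sD^{\beta-s}$. The first equality in (6) gives

$$Q\le2D\,\hat{\mathbb E}|w-w'|=4D\,\hat{\mathbb E}(w-w')_+,$$

and (8) follows again. If $\sigma-\sigma'<-3D$, use $(w'-w)_+$ in the same way.

By (6) and (8), either $D^2\le2\mu^2$ or $D^{1+s-\beta}\lesssim\Gamma\delta^s$. Both imply the claim. $\square$

### 4.3. A lower bound for arbitrary rules

Both lower-bound constructions use the product structure of the kernel. Write $x=(t,v)\in\mathbb R\times\mathbb R^{d-1}$ and $\phi(t,v)=\psi(t)\otimes\chi(v)$, where $\psi$ and $\chi$ are Gaussian feature maps. The *pair at site $v$ and height $t$* consists of the two points $(\pm t,v)$. Its mean feature is $\pi(t)\otimes\chi(v)$, where $\pi(t)=(\psi(t)+\psi(-t))/2$. The map $\pi$ is $1$-Lipschitz. Put

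$$G(t)=\langle\psi(\pm t),\pi(1)\rangle=e^{-(t^2+1)/2}\cosh t,\qquad G_1=G(1)=\|\pi(1)\|^2=0.567\ldots$$

We have $(\log G)'(1)=\tanh1-1<-0.23$. So there is a $5$-Lipschitz function $t(y)$, defined near $0$, with

$$t(0)=1,\qquad G(t(y))=e^yG_1.$$

Fix an absolute constant $\lambda_0\le10^{-3}$ such that its domain contains $[-5\lambda_0^2,5\lambda_0^2]$.

Let $e_j$ be the coordinate vectors of $\mathbb R^{d-1}$, and let $E_j$ be $\chi(e_j)-\chi(-e_j)$ normalised to unit length. Direct calculation gives

$$\langle\chi(v),E_j\rangle=\frac{e^{-|v|^2/2}\sinh v_j}{\sqrt{\sinh1}}.$$

So the $E_j$ are orthonormal, and $\langle\chi(\lambda e_j),E_j\rangle\ge0.9\lambda$ for $0\le\lambda\le\lambda_0$.

For a rule with centre $\mathcal O$ on $X$, define $o_j(X)=\langle\mathcal O,\pi(1)\otimes E_j\rangle/\sqrt{G_1}$. The function $f_X(z)$ equals $-2\langle\phi(z),\mathcal O\rangle$ plus a constant. Hence $o_j(X)$ is a signed sum of the four values $f_X(\pm1,\pm e_j)$, divided by $4\sqrt{G_1(2-2e^{-2})}>2$. It follows that

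$$|o_j(X)-o_j(X')|\le2\|f_X-f_{X'}\|_\infty. \tag{9}$$

**Theorem 5.** *Let $k$ be an integer with $1\le k\le d-1$. Let $\nu\le1/72$, $n\ge k/\nu$ and $25\sqrt\varepsilon\le\ell\le\lambda_0/\sqrt k$. Every $(\nu,\varepsilon)$-accurate rule satisfies*

$$\omega_n\big(1440\,(\nu/k)^{1/s}\ell^2\big)\ge\frac{\ell}{20\sqrt k}.$$

**Proof.** We encode a sign vector $b$ in small changes of height, and show that an accurate centre must correlate with $b$.

*The training sets.* Put $\lambda=\ell\sqrt k$. For $b\in\{\pm1\}^k$, write $\chi_j^\pm=\chi(\pm b_j\lambda e_j)$ and

$$\xi=\frac1k\sum_{j=1}^k\Big(\frac34\chi_j^++\frac14\chi_j^-\Big).$$

The kernel equals $e^{-\lambda^2}$ between sites on different axes and $e^{-2\lambda^2}$ between opposite sites. So $F_\pm=\langle\xi,\chi_j^\pm\rangle$ depend on neither $j$ nor $b$, and

$$F_-\ge\frac12,\qquad F_+-F_-=\frac{1-e^{-2\lambda^2}}{2k}\le\ell^2,\qquad N:=\|\xi\|^2=\frac{3F_++F_-}4.$$

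Let $t_\pm=t(\log(N/F_\pm))$. Then $|t_\pm-1|\le10\ell^2$ and $G(t_\pm)F_\pm=G_1N$.

For each $j$, the set $X^b$ contains the pair at site $b_j\lambda e_j$ and height $t_+$, and the pair at site $-b_j\lambda e_j$ and height $t_-$. Each of these $4k$ points is repeated $M=\lceil17\nu n/k\rceil\le18\nu n/k$ times. All remaining objects lie at the origin.

We list the objects by site, in an order independent of $b$. Flipping $b_j$ then only exchanges the heights at two sites. This moves $4M$ objects by at most $20\ell^2$, so the perturbation has size at most $1440(\nu/k)^{1/s}\ell^2$.

*The enclosing radius.* Let $Z=\pi(1)\otimes\xi$. The feature of each paired point has inner product $G_1N=\|Z\|^2$ with $Z$. For the origin, the inner product is $e^{-(1+\lambda^2)/2}>G_1\ge\|Z\|^2$. Taking $Z$ as a centre shows that $R_{X^b}^2\le1-\|Z\|^2$.

*The position of an accurate centre.* At most $\nu n/M\le k/17$ of the $4k$ paired points are rejected. Let $I$ be the set of $j$ for which both points at site $b_j\lambda e_j$ are accepted. Then $|I|\ge16k/17$. Put

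$$\bar\chi=\frac1{|I|}\sum_{j\in I}\chi_j^+,\qquad Y=\pi(t_+)\otimes\bar\chi.$$

Averaging the acceptance inequalities of these $2|I|$ points gives

$$1-2\langle Y,\mathcal O\rangle+\|\mathcal O\|^2\le1-\|Z\|^2+\varepsilon.$$

Since $\langle Y,Z\rangle=\|Z\|^2$, this is equivalent to

$$\|\mathcal O-Y\|^2\le\|Y-Z\|^2+\varepsilon. \tag{10}$$

Let $c_j=\mathbf 1_I(j)/|I|-1/k$. Then $\sum_jc_j=0$, $\sum_jc_j^2=1/|I|-1/k\le1/(16k)$, and

$$\bar\chi-\xi=\sum_jc_j\chi_j^++\frac1{4k}\sum_j(\chi_j^+-\chi_j^-).$$

The first sum has squared norm $(1-e^{-\lambda^2})\sum_jc_j^2\le\ell^2/16$. The differences in the second sum are orthogonal and have norm at most $2\lambda$. Hence $\|\bar\chi-\xi\|\le3\ell/4$, and

$$\|Y-Z\|\le0.75\sqrt{G_1}\,\ell+10\ell^2.$$

The unit vector $U=(G_1k)^{-1/2}\,\pi(1)\otimes\sum_jb_jE_j$ satisfies $\langle Y,U\rangle\ge0.9\sqrt{G_1}\,\ell-10\ell^2$. By (10),

$$\frac1{\sqrt k}\sum_jb_jo_j(X^b)=\langle\mathcal O,U\rangle\ge0.15\sqrt{G_1}\,\ell-20\ell^2-\sqrt\varepsilon\ge\frac\ell{20}.$$

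*Averaging.* This holds for every $b$. So for some $j$, the average of $b_jo_j(X^b)$ over $b$ is at least $\ell/(20\sqrt k)$. Match each $b$ with the vector $b'$ obtained by flipping $b_j$. Some matched couple has $|o_j(X^b)-o_j(X^{b'})|\ge\ell/(10\sqrt k)$. Now apply (9). $\square$

### 4.4. Lower bounds for a given exponent

The next theorem shows that a large $C$ makes $\ell_p$-SVDD sensitive. The one after it shows that accuracy requires a large $C$.

**Theorem 6.** *Let $d\ge2$, $C>2$, $0<\lambda\le\lambda_0$, $0<A\le1$ and $0<m\le1/4$. Suppose that*

$$Cm(\lambda^2A)^r\ge A\qquad\text{and, if }p>1,\qquad(2/C)^{1/r}\le\min\{1,r\}\lambda^2. \tag{11}$$

*For even $n\ge2/m$, every rule using the $\ell_p$-SVDD centre satisfies $\omega_n(40m^{1/s}\lambda^2A)\ge\lambda A/4$.*

**Proof.** Round $m$ up to a multiple $m'$ of $2/n$, so that $m'\le2m\le1/2$. Divide $(1-m')n$ objects equally between the points of the pair at site $0$ and height $1$. Divide the others equally between the points of the pair at site $\lambda e_1$ and height $t$. Let $Y_0$ and $Y_1$ be the mean features of the two pairs, and put $V=Y_1-Y_0$.

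The centre is unique, so it is invariant under reflection of the first coordinate. The multipliers in (4) may therefore be averaged over each pair. Thus $\mathcal O=Y_0+\alpha V$ for some $\alpha\in[0,1]$, and the two pairs have multipliers $(1-\alpha)/(1-m')$ and $\alpha/m'$. Their residuals $u_0,u_1$ satisfy

$$u_1-u_0=B-2\alpha\|V\|^2,\qquad B=2\big(G_1-G(t)e^{-\lambda^2/2}\big).$$

Any value $|B|\le4\lambda^2$ is obtained at the height $t(y)$ with $y=\lambda^2/2+\log(1-B/(2G_1))$. On this range $|y|\le5\lambda^2$ and $|dy/dB|\le1$. In particular, $\|V\|\le25\lambda^2+\sqrt{G_1}\lambda\le\lambda$.

Put $\tau=(C(1-m'))^{-1/r}$ if $p>1$, and $\tau=0$ if $p=1$. By (11), $\tau\le\lambda^2$.

Let $X$ correspond to $B=-\tau$. The values $\alpha=0$, $u_0=\tau$ and $u_1=0$ satisfy (4). So $\mathcal O=Y_0$ and $o_1(X)=0$.

Let $X'$ correspond to $B=-\tau+4\lambda^2A$, and suppose that its solution has $\alpha<A$. If $p>1$, then (11) gives

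$$u_0=\tau(1-\alpha)^{1/r}\ge\tau-\frac{\tau\alpha}{\min\{1,r\}}\ge\tau-\lambda^2\alpha.$$

If $p=1$, the first multiplier lies in $(0,C)$, so $u_0=0=\tau$. In either case,

$$u_1\ge4\lambda^2A-3\lambda^2\alpha>\lambda^2A.$$

Then $\alpha=m'Cu_1^r\ge A$ by (11), a contradiction.

Hence $\alpha\ge A$, and $o_1(X')\ge0.9\lambda A\,G(t)/\sqrt{G_1}\ge\lambda A/2$. The two heights differ by at most $20\lambda^2A$, so $\Delta_s(X,X')\le40m^{1/s}\lambda^2A$. Apply (9). $\square$

**Theorem 7.** *Let $\nu\le1/32$, $\varepsilon\le1/4$ and $n\ge1/\nu$. If a $(\nu,\varepsilon)$-accurate rule uses the $\ell_p$-SVDD centre with the same $C$ on all training sets of size $n$, then $C\gtrsim1/(\nu\varepsilon^r)$.*

**Proof.** Take two inputs $x_\pm$ with $P=\|\phi(x_+)-\phi(x_-)\|^2\ge1$. Use $\lfloor\nu n\rfloor+1\le2\nu n$ copies of $x_+$, and let all other objects equal $x_-$. Both inputs must be accepted.

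Write $\mathcal O=\alpha\phi(x_+)+(1-\alpha)\phi(x_-)$. Accuracy gives $P\max\{\alpha,1-\alpha\}^2\le P/4+\varepsilon$, so $P|\alpha-1/2|\le\varepsilon$. Hence $\alpha\ge1/4$ and $u_+-u_-=(1-2\alpha)P\le2\varepsilon$.

The average multipliers of the two groups satisfy $w_+\ge1/(8\nu)\ge4$ and $w_-\le2$. If $p=1$, then $C\ge w_+$, as required. If $p>1$, then $u_-\le2^{-1/r}u_+$. This gives $u_+\lesssim\varepsilon$ and $C=w_+/u_+^r\gtrsim1/(\nu\varepsilon^r)$. $\square$

### 4.5. Proofs of the main results

**Proof of Theorem 1.** (a) We apply Theorem 4 with $\Gamma=C$. If $p=1$, then $\bar w\le C$ and $|w-w'|\le\bar w\le C^{1/s}\bar w^{1-1/s}$. This is (I) with $\theta=1$.

Let $p>1$. Some multiplier is at most $1$, so some residual is at most $1$. Residuals differ by at most $4$. Hence all residuals are at most $5$, and $\bar w\le5^rC$.

If $s<2$ and $p>s$, then (II) holds with $\beta=\min\{r,1\}$. The resulting order is $\gamma(p,s)$.

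Otherwise put $\theta=2\gamma(p,s)$. Then $\theta\le\min\{s,2\}$ and $r\theta/s\ge\theta-1$. For $y\in[0,1]$,

$$1-(1-y)^r\le\min\{1,\max\{1,r\}y\}\lesssim y^{\theta-1}.$$

Let $H=\max\{u,u',0\}$, so that $\bar w=CH^r$. If $H=0$ then $w=w'$. If $0<H\le5$, then

$$|w-w'|\lesssim CH^{r-\theta+1}|u-u'|^{\theta-1}\lesssim CH^{r(1-\theta/s)}|u-u'|^{\theta-1}=C^{\theta/s}\bar w^{1-\theta/s}|u-u'|^{\theta-1}. \tag{12}$$

This is (I).

(b) We use Theorem 6 with $m=A/(C_0(\lambda^2A)^r)$. The first condition in (11) then holds for all $C\ge C_0$. In each case below, the second condition and $m\le1/4$ hold once $C_0$ is large. Constant factors in the perturbation size are removed by (2).

If $p\ge\bar p$, take $\lambda=\lambda_0$ and $A=1$. This gives $\omega_n(C_0^{-1/s})\gtrsim1$, and (2) yields the claim.

If $s\le p\le2$, take $\lambda=\lambda_0$ and $A=\min\{1,(C_0^{1/s}\delta)^\gamma\}$. Then $m^{1/s}\lambda^2A\lesssim C_0^{-1/s}A^{1/\gamma}\le\delta$. So $\omega_n(\delta)\gtrsim A$.

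If $p<\min\{s,1+s/2\}$, take $A=1$ and $\lambda=\min\{\lambda_0,K(C_0^{1/s}\delta)^\gamma\}$, where $K$ is a large constant depending on $p$. For $p>1$, the assumption on $\delta$ gives $\lambda^2\ge\min\{\lambda_0^2,K^2C_0^{-1/r}\}$, which ensures the required conditions. For $p=1$ we simply have $m=1/C_0$. Finally, $m^{1/s}\lambda^2=C_0^{-1/s}\lambda^{1/\gamma}\lesssim\delta$. So $\omega_n(\delta)\gtrsim\lambda$. $\square$

**Proof of Theorem 2.** Take $c_0=(\lambda_0/25)^2$.

(a) First apply Theorem 5 with $k=1$ and $\ell=\min\{\lambda_0,25\sqrt{\max\{\eta,\varepsilon\}}\}$. With (2), this gives

$$\omega_n(\delta)\gtrsim\min\{1,\sqrt\eta\}\quad(\eta\ge\varepsilon),\qquad\omega_n(\delta)\gtrsim\varepsilon^{-1/2}\eta\quad(\eta<\varepsilon).$$

Only the case $s<2$, $\eta<\varepsilon$ remains. Put $\ell=25\sqrt\varepsilon$ and $k_0=\lfloor\lambda_0^2/\ell^2\rfloor\asymp1/\varepsilon$. Theorem 5 applies to every $k\le k_0$.

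If $(\varepsilon/\eta)^s\le k_0$, take $k=\lceil(\varepsilon/\eta)^s\rceil$. Then $(\nu/k)^{1/s}\ell^2\lesssim\delta$, and

$$\omega_n(\delta)\gtrsim\sqrt{\varepsilon/k}\gtrsim\varepsilon^{(1-s)/2}\eta^{s/2}.$$

Otherwise $\eta\lesssim\varepsilon^{1+1/s}$. Taking $k=k_0$ gives $\omega_n(\nu^{1/s}\varepsilon^{1+1/s})\gtrsim\varepsilon$, and (2) yields $\omega_n(\delta)\gtrsim\varepsilon^{-1/s}\eta$.

In every case the lower bound is at least a constant times $\Omega(\delta)$.

(b) The multipliers of the box-constrained method are at most $1/\nu$. So (I) holds with $\theta=1$ and $\Gamma=1/\nu$, which gives the bound $\min\{1,\sqrt\eta\}$.

If $s\ge2$, apply (12) to the truncated residuals $\min\{u,\varepsilon\}$ and $\min\{u',\varepsilon\}$. Truncation does not increase their difference. So (I) holds with $\theta=2$ and $\Gamma=1/(\nu\varepsilon^{s/2})$, which gives $\varepsilon^{-1/2}\eta$.

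If $s<2$, then $\bar p=2$ and $|w-w'|\le\nu^{-1}\min\{1,|u-u'|/\varepsilon\}$. Hence (I) holds with $\theta=s$ and $\Gamma=1/(\nu\varepsilon^{s-1})$. Also, (II) holds with $\beta=1$ and $\Gamma=1/(\nu\varepsilon)$. These give the last two terms of $\Omega$.

For the calibrated method, substitute (5) into Theorem 1(a). The exponent $1$ gives $\min\{1,\sqrt\eta\}$, and $\bar p$ gives the term linear in $\eta$. When $s<2$, the exponent $s$ gives the remaining term. $\square$

**Proof of Theorem 3.** The number $p^*$ is the unique solution of $\gamma(p,s)=\gamma$ in $[1,\bar p]$.

(a) The upper bound is Theorem 1(a) with (5). For the lower bound we use Theorem 2(a). If $2\gamma\le s$, take $\eta=\varepsilon$, where $\Omega=\sqrt\varepsilon$. Then

$$L_\gamma\gtrsim\nu^{-\gamma/s}\varepsilon^{1/2-\gamma}=L^*.$$

If $2\gamma>s$, take $\eta=\varepsilon^{1+1/s}$, where $\Omega=\varepsilon$. Then

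$$L_\gamma\gtrsim\nu^{-\gamma/s}\varepsilon^{1-\gamma-\gamma/s}=L^*.$$

(b) By Theorem 7, $C\ge C_0$ for all $n\ge1/\nu$, where $C_0\asymp1/(\nu\varepsilon^r)$. For small $\nu$, this $C_0$ is large enough for Theorem 1(b).

If $p>p^*$, take $\delta=C_0^{-1/s}$. This meets the restriction on $\delta$ whenever it applies, because then $r<s$. We obtain $L_\gamma\gtrsim C_0^{\gamma/s}$, which is the first claim.

If $p<p^*$, then $\gamma(p,s)<\gamma$. When $p=1$ or $p\ge s$, there is no restriction on $\delta$, and letting $\delta\to0$ gives $L_\gamma=\infty$.

When $1<p<s$, we have $\gamma(p,s)=s/(2(s-r))$. Taking $\delta=C_0^{-1/r}$ gives $\omega_n(\delta)\gtrsim C_0^{-1/(2r)}$. Hence $L_\gamma\gtrsim C_0^{(\gamma-1/2)/r}$, as claimed. The inequality $(\gamma-1/2)/r>\gamma/s$ is equivalent to $\gamma>\gamma(p,s)$. $\square$

### 4.6. Discussion

The proofs show why the exponent can be wrong in either direction. When $p$ is too small, the multipliers react sharply near zero slack, so a slight movement of objects near the boundary shifts the centre. When $p$ is too large, a very small group of objects can take over the total weight by moving far.

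For example, let $s=4$ and $\gamma=1$. Theorem 3 gives the following Lipschitz constants for accurate rules.

| Rule | Lipschitz constant |
|---|---|
| $p=1$ | infinite |
| $p=2$ | $\gtrsim\nu^{-1/2}\varepsilon^{-1/2}$ |
| $p=3$, calibrated | $\asymp\nu^{-1/4}\varepsilon^{-1/2}$ |
| $p=5$ | $\gtrsim\nu^{-1/4}\varepsilon^{-1}$ |
| Any rule | $\gtrsim\nu^{-1/4}\varepsilon^{-1/2}$ |

The benchmark $R_X^2$ is generous when the data contain outliers, but the optimal modulus does not depend on this choice. Let $J_1\le R_X^2$ be the optimal value of classical SVDD with $c=1/(\nu n)$. The box-constrained penalty is at most $u_+/\nu$, so its threshold satisfies $\rho\le J_1+\varepsilon$. Thus $\Omega$ remains the optimal modulus under this stricter requirement.

The results are worst-case statements about the values of the decision function, and the constants have not been optimised. They do not predict the best AUC on a particular dataset. Uniqueness of the exponent refers to the $\ell_p$ family with $C$ fixed in advance. A data-dependent choice of $C$ is covered by the lower bounds for arbitrary rules, but not by Theorem 3(b). Labelled negative objects and data-dependent kernel widths are not treated.

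## 5. Conclusion

For small tolerances and sufficient sample size and dimension, we determined how stable an accurate Gaussian-kernel hyper-sphere can be when its training inputs are perturbed in $s$-th mean. A box-constrained $\ell_p$-SVDD with $p=\max\{2,1+s/2\}$ attains the optimum at every perturbation size. Within the original $\ell_p$ family, with the trade-off parameter fixed in advance, each Hölder order selects one exponent, and every $p\ge1$ is selected in some setting. The whole range of exponents proposed in [1] is therefore needed for optimal worst-case stability within that family.
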